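# Finite lifespan of the first order master equation for potential games with a convolution interaction on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic Mean Field Games on $\mathbb T^d$ with quadratic Lagrangian and an even, non-constant convolution kernel $\phi$ of class $C^2$. We show that the short time existence theorem of Gangbo–Święch and Bessi never extends to all times: past a time which depends only on $\phi$, the master equation has no $C^1$ solution whose final datum derives from a potential. If the non-constant Fourier coefficients of $\phi$ have one sign, this time is at most $100\sqrt{d/\operatorname{osc}\phi}$. If $\phi$ is not Lasry–Lions monotone, then on every long enough interval, and for every continuous final cost, two optimal flows issue from a smooth density close to the uniform one.

## Introduction

In a Mean Field Game each of infinitely many players reacts to the distribution of all the others, and the master equation is meant to gather the equilibria of the game into a single function. For deterministic players on the torus, interacting through a convolution kernel, Gangbo and Święch [12] solved this equation on a short time interval. Bessi [5] gave a second proof, based on parametrizations of measures, and Mayorga [17] treated general Hamiltonians. We ask whether the restriction on time can be lifted for at least one non-trivial kernel, if we are free to choose the final condition. The answer is no.

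We adopt the setting of [5]. Let $M=L^2([0,1)^d,\mathbb R^d)$. For $\psi\in M$, let $[\psi]\in\mathcal P(\mathbb T^d)$ be the law of the projection of $\psi$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A function $\mathcal G$ of measures lifts to $\hat{\mathcal G}(\psi)=\mathcal G([\psi])$. Given an even kernel $\phi\in C^2(\mathbb T^d)$, we set
$$\mathcal F(\mu)=\frac12\iint\phi(x-y)\,d\mu(x)\,d\mu(y),\qquad F(q,\mu)=(\phi*\mu)(q).\tag{1}$$
A *final condition* is any continuous function $\mathcal U_0\colon\mathcal P(\mathbb T^d)\to\mathbb R$. For $t<0$, the action of a curve $\sigma\in H^1((t,0),M)$ and the value function are
$$\mathcal A(t,\sigma)=\int_t^0\Big[\frac12\|\dot\sigma_s\|^2-\hat{\mathcal F}(\sigma_s)\Big]ds+\hat{\mathcal U}_0(\sigma_0),\qquad
\mathcal U(t,\mu)=\inf\{\mathcal A(t,\sigma):[\sigma_t]=\mu\}.\tag{2}$$
If $\sigma$ attains the infimum, we call it an *optimal curve*, and we call $s\mapsto[\sigma_s]$ an *optimal flow*.

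We write $\nabla$ and $D$ for the gradients on $\mathbb T^d$ and on $M$. A *classical solution* of the master equation on $[t,0]$ is a function $u\in C^1([t,0]\times\mathbb T^d\times M)$ such that
$$-\partial_su(s,q,\psi)+\frac12|\nabla u(s,q,\psi)|^2+F(q,[\psi])+\langle\nabla u(s,\psi(\cdot),\psi),Du(s,q,\psi)\rangle=0.\tag{3}$$
We say that $u$ has final condition $\mathcal U_0$ if $\hat{\mathcal U}_0$ is differentiable and
$$\nabla u(0,\psi(\cdot),\psi)=D\hat{\mathcal U}_0(\psi)\qquad\forall\psi\in M.\tag{4}$$
The final datum of [12] and [5] is
$$u(0,q,\psi)=U^0(q)+(U^1*[\psi])(q),\qquad U^0,U^1\in C^3(\mathbb T^d),\quad U^1\text{ even}.\tag{5}$$
It satisfies (4) with $\mathcal U_0(\mu)=\int(U^0+\frac12U^1*\mu)\,d\mu$.

Let $\phi_k$ be the Fourier coefficients of $\phi$. We call $\phi$ *monotone* if $\phi_k\le0$ for all $k\ne0$. Since the running cost is $-F$, this is the condition of Lasry and Lions [16]. Adding a constant to $\phi$ only adds a multiple of time to $u$, so we normalize $\phi$ to have mean zero, and we set
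$$\omega=\max\phi-\min\phi,\qquad G=\max\mathcal F.$$

**Theorem 1.** *Let $\phi\in C^2(\mathbb T^d)$ be even and non-constant, with mean zero. There is $T(\phi)<\infty$ such that points 1)–3) hold for every final condition $\mathcal U_0$ and every $t<-T(\phi)$.*

*1) If $\phi$ is not monotone, two distinct optimal flows start from some measure whose density is a strictly positive trigonometric polynomial.*

*2) If $\phi$ is monotone, two distinct optimal curves (possibly with the same flow) start from $\psi=0$.*

*3) In both cases, (3) has no classical solution on $[t,0]$ with final condition $\mathcal U_0$.*

*4) If all the $\phi_k$ are nonnegative, or all are nonpositive, one can take $T(\phi)=100\sqrt{d/\omega}$. Conversely, for all $d$ and $\omega$ there are kernels of both types such that, for $\mathcal U_0=0$ and $|t|<\sqrt{d/(8\omega)}$, the action has exactly one minimizer among the curves starting from any given $\psi\in M$.*

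In the non-monotone case we can also locate a singularity and measure its size.

**Theorem 2.** *Let $\phi$ be as in theorem 1 and not monotone, so that $G>0$. There are $n$, $C$ and $T'$, depending only on $\phi$, with the following property. For every final condition and every $t<-T'$ there is a trigonometric polynomial $f\colon\mathbb T^d\to\mathbb R^d$, of degree at most $n$ and with $\|f\|\le C/|t|$, such that two optimal curves $\sigma^1,\sigma^2$ with distinct flows start from $id+f$ and satisfy*
$$\sqrt{3G}\le\|\dot\sigma^1_t-\dot\sigma^2_t\|\le3\sqrt G .$$

The density of $[id+f]$ is $1+O(1/|t|)$ in every $C^m$ norm. Thus a jump of fixed size in the optimal velocity stays near the uniform distribution for all large times.

**Corollary 3.** *Let $\phi\in C^2(\mathbb T^d)$ be even.*

*1) Problem (3), (5) has classical solutions on arbitrarily long intervals if and only if $\phi$, $U^0$ and $U^1$ are all constant.*

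*2) The kernel $\phi$ is monotone if and only if there is a final condition for which the optimal flow from every smooth positive density is unique for all $t<0$.*

Global solutions are known on $\mathbb R^d$ for displacement convex data [11] and, in the presence of noise, for certain anti-monotone data [18]. In the negative direction, Gangbo and Mészáros ([11], appendix B.4) give an example of monotone data whose value function loses smoothness. Graber and Mészáros [15] show that monotonicity does not prevent mass from splitting, which is the elementary mechanism behind point 2) of theorem 1. Graber [14] characterizes uniqueness for all horizons by displacement monotonicity in a simple class of potential games. Examples of multiple equilibria are due to Bardi and Fischer [3], to Briani and Cardaliaguet [6], who break a symmetry of the data, and to Cirant [7], who uses bifurcation. Cirant and Ghilli [8] prove non-existence on long intervals for viscous games with local aggregation, under conditions on the final cost.

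In these negative results the final cost is part of the example or is subject to structural hypotheses. Here it is arbitrary and may be chosen after $t$; we know of no earlier obstruction of this kind. Breaking a symmetry is not enough, because a suitable final condition restores uniqueness at any prescribed initial distribution (see the remark in section 3). We use instead the fact that the value function is translation invariant up to an error of order $1/|t|$. If optimal flows were unique, Brouwer's theorem would provide one which begins like a fast rigid translation. Such a flow must have little kinetic energy and nearly maximal $\mathcal F$, and for a non-monotone kernel these requirements are incompatible.

We do not treat games with noise, or final data which fail (4). For kernels with coefficients of both signs, $T(\phi)$ is given by (3.6) below, and we do not claim that this value is sharp.

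Section 1 collects standard facts on optimal curves, and section 2 proves two estimates which do not involve the final condition. Section 3 contains the fixed point argument, section 4 the proof of theorem 2, and section 5 the consequences for the master equation.

## §1. Preliminaries and notation

We denote by $\|\cdot\|$ the norm of $M$, and by $\langle\cdot,\cdot\rangle$ the inner products of $M$ and $\mathbb R^d$. The space $\mathcal P(\mathbb T^d)$ is compact for the Wasserstein distance $\mathcal W_2$, and its diameter is $\sqrt d/2$. We write $\tau_a\mu$ for the translate of $\mu$ by $a\in\mathbb R^d$, and $m_k(\mu)=\int e^{-2\pi i\langle k,x\rangle}d\mu(x)$.

Summing in the sense of Fejér, we have
$$\mathcal F(\mu)=\frac12\sum_{k\neq0}\phi_k|m_k(\mu)|^2 .\tag{1.1}$$
Hence, if $\phi$ is monotone, $\mathcal F$ is concave and $G=0$. If some $\phi_k>0$, the density $1+\cos2\pi\langle k,x\rangle$ shows that $G\ge\phi_k/4>0$. In all cases
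$$0\le G-\mathcal F\le\frac\omega2,\qquad\text{and in particular}\quad G\le\frac\omega2.\tag{1.2}$$
The lift $\hat{\mathcal F}$ is of class $C^1$. Its gradient $D\hat{\mathcal F}(\psi)=\nabla F(\psi(\cdot),[\psi])$ is Lipschitz with constant $L=2\|\nabla^2\phi\|_\infty$. We use no higher Fréchet derivatives on $M$; appendix A of [11] explains why they should not be expected to exist.

A curve $\sigma\in H^1((t,0),M)$ can be seen as a square integrable family of $H^1$ paths $s\mapsto\sigma_s(x)$. Its *plan* is the law of the projected paths, a probability measure on $C([t,0],\mathbb T^d)$. The action depends only on the plan. Every probability measure on $C([t,0],\mathbb T^d)$ with finite mean kinetic energy is the plan of some curve, since it is a Borel image of Lebesgue measure. Thus plans can be averaged. By the gluing lemma ([2], lemma 5.3.2), they can also be concatenated whenever their marginals match.

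**Lemma 1.1.** *Let $t<0$. Then optimal plans exist for every $\mu$, and $\mathcal U(t,\cdot)$ is continuous. If $\mu^j\to\mu$, any sequence of optimal plans from $\mu^j$ has a subsequence converging narrowly to an optimal plan from $\mu$.*

**Proof.** The kinetic energy has compact sublevels in $C([t,0],\mathbb T^d)$, and the other terms of the action are bounded continuous functions of the plan. Hence the action has narrowly compact sublevels. This gives existence and the lower semicontinuity of $\mathcal U(t,\cdot)$.

Given $\mu$ and $\nu$, we glue an optimal plan from $\mu$ to an optimal coupling of $\mu$ and $\nu$. We obtain an optimal curve $\sigma$ from $\mu$ and $\eta\in M$ such that $[\sigma_t+\eta]=\nu$ and $\|\eta\|=\mathcal W_2(\mu,\nu)$. The competitor $\sigma_s+\frac st\eta$ shows that $\mathcal U(t,\cdot)$ is upper semicontinuous. The last assertion follows from continuity and the compactness of the sublevels. ∎

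**Lemma 1.2.** *Let $\sigma$ be optimal on $[t,0]$, and let $K=L+\max(1,1/|t|)$. Then*
$$\ddot\sigma_s=-D\hat{\mathcal F}(\sigma_s)\tag{1.3}$$
*and, for all $\eta\in M$,*
$$\mathcal U(t,[\sigma_t+\eta])\le\mathcal U(t,[\sigma_t])-\langle\dot\sigma_t,\eta\rangle+\frac K2\|\eta\|^2.\tag{1.4}$$

**Proof.** Formula (1.3) is the Euler–Lagrange equation for variations which fix both endpoints. For (1.4), we set $r=\min(1,|t|)$ and $\chi(s)=(1-\frac{s-t}r)^+$, and we use the competitor $\sigma_s+\chi(s)\eta$, which has the same final point as $\sigma$. By (1.3), the first order change of the action is
$$\int_t^0\frac d{ds}\langle\dot\sigma_s,\chi(s)\eta\rangle\,ds=-\langle\dot\sigma_t,\eta\rangle .$$
The remainder is at most $\frac12(\frac1r+L)\|\eta\|^2$. ∎

Recall that a subset of $\mathbb R^d\times\mathbb R^d$ is called monotone if $\langle v-w,x-y\rangle\ge0$ for any two of its points $(x,v)$, $(y,w)$. We need two facts from [1]. First, a monotone set has at most one point above $x$, for all $x$ outside a Lebesgue null set. Second, a monotone map defined a.e. on $\mathbb R^d$ is locally $BV$, and its total variation on a ball is bounded in terms of $d$, the radius, and the supremum of its modulus on that ball. The next lemma is a form of the graph property familiar from optimal transport.

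**Lemma 1.3.** *Let $\psi\in M$, and let $\mu=[\psi]$ be absolutely continuous.*

*1) If $\sigma$ is optimal and $\sigma_t=\psi$, then $\dot\sigma_t=\xi\circ\psi$ for a periodic vector field $\xi$, defined $\mu$-a.e., such that $|\xi|\le K\sqrt d/2$ and $\xi+K\,id$ is monotone.*

*2) Every optimal flow from $\mu$ is the flow of exactly one optimal curve with $\sigma_t=\psi$.*

**Proof.** By (1.4),
$$\langle\dot\sigma_t,\eta\rangle\le\frac K2\|\eta\|^2\qquad\text{whenever }[\psi+\eta]=[\psi].\tag{1.5}$$
Taking $\eta=\pm e_i\mathbf 1_B$, with $e_i$ a coordinate vector and $B$ any Borel set, we see that each component of $\dot\sigma_t$ is bounded by $K/2$.

Let $S\subset\mathbb R^d\times\mathbb R^d$ be the periodic lift of the support of the law of $(\psi,\dot\sigma_t)$ on $\mathbb T^d\times\mathbb R^d$. Let $(x,v),(y,w)\in S$ and $\epsilon>0$. There are disjoint sets $B_1,B_2$, of the same measure $m>0$, on which $(\psi\bmod\mathbb Z^d,\dot\sigma_t)$ is $\epsilon$-close to $(x,v)$ and to $(y,w)$ respectively. Let $h$ be a measure-preserving map which exchanges $B_1$ with $B_2$ and fixes the other points. For a suitable $\mathbb Z^d$-valued function $z$, the function $\eta=\psi\circ h-\psi+z$ is $2\epsilon$-close to $y-x$ on $B_1$, is $2\epsilon$-close to $x-y$ on $B_2$, and vanishes elsewhere. We insert it in (1.5), divide by $m$ and let $\epsilon\to0$, getting
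$$\langle v-w,y-x\rangle\le K|x-y|^2 .$$
Thus $\{(x,v+Kx):(x,v)\in S\}$ is monotone. Since $\mu$ is absolutely continuous, point 1) follows.

For point 2), let $\sigma'$ be any optimal curve with flow $(\mu_s)$, where $\mu_t=\mu$, and let $\xi$ be its field. Let $Q_s(y)$ solve $\ddot q=-\nabla F(q,\mu_s)$ with $q(t)=y$ and $\dot q(t)=\xi(y)$. By (1.3), $\sigma'_s=Q_s\circ\sigma'_t$. Since $Q_s$ commutes with integer translations, the curve $Q_s\circ\psi$ has the same plan as $\sigma'$, and it starts from $\psi$.

Finally, suppose that two optimal curves from $\psi$ have the same flow. The average of their plans has that flow too, and is therefore optimal. By point 1), applied to a curve with the averaged plan, the two fields agree $\mu$-a.e. The two curves then solve (1.3) with the same Cauchy data, so they coincide. ∎

## §2. Estimates which do not depend on the final condition

Both lemmas of this section use comparison arguments of the kind common in weak KAM theory. For that theory on spaces of measures, see [13] and [4].

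**Lemma 2.1.** *For all $t<0$, $\mu\in\mathcal P(\mathbb T^d)$ and $a\in\mathbb R^d$,*
$$|\mathcal U(t,\tau_a\mu)-\mathcal U(t,\mu)|\le\frac{\sqrt d\,|a|}{2|t|}.\tag{2.1}$$
*Moreover, every optimal curve satisfies $|\int\dot\sigma_t(x)\,dx|\le\sqrt d/(2|t|)$.*

**Proof.** Let $\sigma$ be optimal from $\mu$. Since $\nabla\phi$ is odd, (1.3) shows that $P=\int\dot\sigma_s(x)\,dx$ does not depend on $s$. The curve $\sigma_s+\frac sta$ has the same potential energy and the same final point as $\sigma$. Hence
$$\mathcal U(t,\tau_a\mu)\le\mathcal U(t,\mu)-\langle P,a\rangle+\frac{|a|^2}{2|t|}.$$
For $a=\pm e_i$ we have $\tau_a\mu=\mu$, and thus $|P_i|\le1/(2|t|)$. Consequently, for all $\mu$ and $a$,
$$\mathcal U(t,\tau_a\mu)-\mathcal U(t,\mu)\le\frac{\sqrt d\,|a|+|a|^2}{2|t|}.$$
We split $a$ into $N$ equal steps and let $N\to\infty$; the quadratic term disappears. Exchanging $\mu$ and $\tau_a\mu$ gives (2.1). ∎

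**Definition.** Along a curve $\sigma$ we set
$$\ell_s=\frac12\|\dot\sigma_s\|^2+G-\hat{\mathcal F}(\sigma_s)\ge0 .$$
We also set $V(t,\mu)=\mathcal U(t,\mu)+G|t|$, which is the minimum of $\int_t^0\ell_s\,ds+\hat{\mathcal U}_0(\sigma_0)$ over the curves with $[\sigma_t]=\mu$.

**Lemma 2.2.** *Let $\omega>0$ and $|t|\ge\sqrt{d/\omega}$. For all $\mu$ and $h>0$,*
$$V(t-h,\mu)\le V(t,\mu)+h\,\frac{\sqrt{d\omega}}{|t|}.\tag{2.2}$$
*Moreover, every optimal curve on $[t,0]$ satisfies*
$$\Big|\frac12\|\dot\sigma_t\|^2+\hat{\mathcal F}(\sigma_t)-G\Big|\le\frac{\sqrt{d\omega}}{|t|}.\tag{2.3}$$

**Proof.** Let $\sigma$ be optimal from $\mu$, and let $r=\frac12\sqrt{d/\omega}$. Consider the plan which follows a $\mathcal W_2$-geodesic from $\mu$ to a maximum point of $\mathcal F$ in time $r$, rests there, and follows a geodesic to $[\sigma_0]$ during $[-r,0]$. It pays the same final cost as $\sigma$. By (1.2),
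$$\int_t^0\ell_s\,ds\le2\Big(\frac d{8r}+\frac{\omega r}2\Big)=\sqrt{d\omega}.$$
Thus $\ell_{s_0}\le\sqrt{d\omega}/|t|$ at some time $s_0$. Inserting into $\sigma$ a pause of length $h$ at the point $\sigma_{s_0}$, we get (2.2). The quantity $\frac12\|\dot\sigma_s\|^2+\hat{\mathcal F}(\sigma_s)-G$ is constant by (1.3), and at $s_0$ its modulus is at most $\ell_{s_0}$. This gives (2.3). ∎

## §3. Minima on long time intervals

The first lemma says what uniqueness would imply. The vector $c$ in it is arbitrary, and the right hand side of (3.1) grows only linearly in $|c|$.

**Lemma 3.1.** *Let $\omega>0$ and $T=|t|>\sqrt{d/\omega}$. Suppose that the optimal flow on $[t,0]$ is unique whenever the initial density is a strictly positive trigonometric polynomial. Then, for every $c\in\mathbb R^d$, there are $\mu\in\mathcal P(\mathbb T^d)$ and a positive semidefinite symmetric matrix $R$ such that*
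$$\frac12\operatorname{tr}R+G-\mathcal F(\mu)\le\frac{\sqrt d}T\Big(\sqrt\omega+\frac{|c|}2\Big),\tag{3.1}$$
$$|m_k(\mu)|^2\langle k,c\rangle^2\le\langle Rk,k\rangle\qquad\forall k\in\mathbb Z^d.\tag{3.2}$$

**Proof. Step 1.** Let $0<h<T-\sqrt{d/\omega}$. We show that there is an optimal flow with $\mu_{t+h}=\tau_{hc}\mu_t$.

Let $\rho_n$ be $(1-\frac1n)$ times the Fejér kernel of order $n$, plus $\frac1n$. The set
$$\mathcal K_n=\{\rho_n*\nu:\nu\in\mathcal P(\mathbb T^d)\}$$
is convex, compact and finite dimensional, and it consists of strictly positive trigonometric polynomials. For $\mu\in\mathcal K_n$, let $\Phi(\mu)$ be the value at time $t+h$ of the optimal flow from $\mu$. By uniqueness and lemma 1.1, $\Phi$ is continuous. Brouwer's theorem yields $\mu^n\in\mathcal K_n$ with
$$\mu^n=\rho_n*\tau_{-hc}\Phi(\mu^n).$$
As $n\to\infty$, we have $\mathcal W_2(\rho_n*\nu,\nu)\to0$ uniformly in $\nu$. By lemma 1.1, a subsequence of the optimal plans from $\mu^n$ converges to an optimal plan, and this plan has the required property. We call $\sigma^h$ a curve with this plan, and we set $\nu^h=[\sigma_t^h]$.

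**Step 2.** We estimate the action of $\sigma^h$ on $[t,t+h]$. By optimality and the definition of $V(t+h,\cdot)$,
$$\int_t^{t+h}\ell_s\,ds\le V(t,\nu^h)-V(t+h,\tau_{hc}\nu^h).$$
We apply (2.2) and (2.1) at time $t+h$, and get
$$\frac1h\int_t^{t+h}\ell_s\,ds\le\frac{\sqrt d}{T-h}\Big(\sqrt\omega+\frac{|c|}2\Big).\tag{3.3}$$

**Step 3.** We let $h\to0$. By (3.3), the positive semidefinite matrices
$$R^h=\frac1h\int_t^{t+h}ds\int\dot\sigma^h_s(x)\otimes\dot\sigma^h_s(x)\,dx$$
are bounded. Along a sequence, $R^h\to R$ and $\nu^h\to\mu$. For $s\in[t,t+h]$ we have $\|\sigma^h_s-\sigma^h_t\|\le h\sqrt{\operatorname{tr}R^h}$, so the mean of $\hat{\mathcal F}(\sigma_s^h)$ on this interval tends to $\mathcal F(\mu)$. Thus (3.3) gives (3.1).

Since $[\sigma^h_{t+h}]=\tau_{hc}\nu^h$, the Cauchy–Schwarz inequality gives
$$|e^{-2\pi ih\langle k,c\rangle}-1|\,|m_k(\nu^h)|=\Big|\int\big(e^{-2\pi i\langle k,\sigma^h_{t+h}\rangle}-e^{-2\pi i\langle k,\sigma^h_t\rangle}\big)dx\Big|\le2\pi h\,\langle R^hk,k\rangle^{1/2}.$$
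Dividing by $2\pi h$ and passing to the limit, we get (3.2). ∎

Inequality (3.2) is useless for the frequencies almost orthogonal to $c$. The next lemma chooses $c$ so that these carry little weight, with no loss in the dimension. Its first step is the optimality condition known from log-optimal portfolios ([9], chapter 16).

**Lemma 3.2.** *Let $S\subset\mathbb Z^d\setminus\{0\}$ be finite and non-empty, let $p_k>0$ for $k\in S$, and let $A=\sum_Sp_k$. For every $\theta>0$ there is $z\in\mathbb R^d$, with $|z|\le2$, which has the following property. If $R$ is symmetric positive semidefinite, and the numbers $y_k\in[0,1]$ satisfy $y_k\langle k,z\rangle^2\le\langle Rk,k\rangle$, then*
$$\sum_Sp_ky_k\le A\Big(2\theta+\frac{\operatorname{tr}R}{\theta^2}\Big).$$

**Proof.** Let $\Gamma$ maximize the upper semicontinuous function $\sum_Sp_k\log\langle\Gamma k,k\rangle$ among the positive semidefinite symmetric matrices of trace one. The maximum is finite, so $\langle\Gamma k,k\rangle>0$ on $S$. If $R\neq0$, we differentiate along the segment from $\Gamma$ to $R/\operatorname{tr}R$ and find
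$$\sum_Sp_k\frac{\langle Rk,k\rangle}{\langle\Gamma k,k\rangle}\le A\operatorname{tr}R,\tag{3.4}$$
which also holds for $R=0$.

Let $z$ be a centred Gaussian vector with covariance $\Gamma$. Call $k$ bad if $\langle k,z\rangle^2<\theta^2\langle\Gamma k,k\rangle$. Each $k\in S$ is bad with probability at most $\theta$. By Markov's inequality, the bad frequencies have total weight larger than $2\theta A$ with probability at most $\frac12$, and $|z|>2$ with probability at most $\frac14$. We fix a value of $z$ for which neither happens.

The bad frequencies contribute at most $2\theta A$ to $\sum p_ky_k$. For the others, $y_k\le\theta^{-2}\langle Rk,k\rangle/\langle\Gamma k,k\rangle$, and we use (3.4). ∎

**Definition.** Let $\phi$ be non-monotone. We fix a real, even trigonometric polynomial $g$ of mean zero such that $\phi\le g+G/4$; a Fejér mean of $\phi$ of high order will do. We set $S=\{k:g_k>0\}$ and $A=\sum_Sg_k$. Then
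$$\mathcal F(\mu)\le\frac12\sum_Sg_k|m_k(\mu)|^2+\frac G8\qquad\forall\mu,\tag{3.5}$$
and in particular $S\ne\emptyset$. We define
$$T_1=\frac{2\sqrt d}G\Big(\sqrt\omega+\frac{8A^{3/2}}G\Big).\tag{3.6}$$

**Lemma 3.3.** *Let $\phi$ be non-monotone. Then point 1) of theorem 1 holds for every final condition and every $t<-T_1$. If all the $\phi_k$ are nonnegative, $g$ can be chosen so that $T_1\le100\sqrt{d/\omega}$.*

**Proof.** Let $T=|t|>T_1$; by (1.2), $T>\sqrt{d/\omega}$. Suppose that the uniqueness hypothesis of lemma 3.1 holds. We define $\lambda$ by
$$\frac{\sqrt d}T(\sqrt\omega+\lambda)=\frac G2,\qquad\text{so that}\quad\lambda>\frac{8A^{3/2}}G .$$
Let $z$ be given by lemma 3.2 with $p_k=g_k$ and $\theta=G/(4A)$. We apply lemma 3.1 with $c=\lambda z$. Since $|c|\le2\lambda$, formula (3.1) gives
$$\mathcal F(\mu)\ge\frac G2,\qquad\operatorname{tr}R\le G.$$
By (3.2), lemma 3.2 applies to $y_k=|m_k(\mu)|^2$ and to the matrix $R/\lambda^2$. Hence
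$$\sum_Sg_k|m_k(\mu)|^2\le\frac G2+\frac{16A^3}{G\lambda^2}<\frac{3G}4 .$$
By (3.5), $\mathcal F(\mu)<G/2$, a contradiction.

If all $\phi_k\ge0$, then $|\phi|\le\phi(0)$. Thus $G=\mathcal F(\delta_0)=\phi(0)/2$ and $\omega\le4G$. Taking for $g$ a Fejér mean, we have $A=g(0)\le\max\phi=2G$. Therefore
$$T_1\le(4+32\sqrt2)\sqrt{d/G}\le100\sqrt{d/\omega}.\qquad∎$$

**Lemma 3.4.** *Let $\phi$ be monotone and non-constant. Then point 2) of theorem 1 holds for every final condition and every $t<-\sqrt{2d/\omega}$.*

**Proof.** Let $\sigma$ be optimal from $\delta_0$. Subtracting the $\mathbb Z^d$-valued function $\sigma_t$, we can suppose that $\sigma_t=0$. We assert that the paths $s\mapsto\sigma_s(x)$ are not almost all equal to a single path $\gamma$.

Suppose that they are. Since $-\phi$ is positive definite, $\phi(0)=\min\phi$. Let $x_*$ be a maximum point of $\phi$ with $|x_*|^2\le d/4$. Let $r(s)$ go linearly from $0$ to $x_*$ in the first quarter of $[t,0]$, stay at $x_*$, and return linearly to $0$ in the last quarter. We move half of the mass along $\gamma+r/2$ and the other half along $\gamma-r/2$. The endpoints are unchanged, and the action varies by
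$$\int_t^0\Big[\frac18|\dot r|^2-\frac14\big(\phi(r)-\phi(0)\big)\Big]ds\le\frac d{4|t|}-\frac{\omega|t|}8<0 .$$
This contradicts optimality and proves the assertion.

Consequently $\sigma\circ h\ne\sigma$ for some measure-preserving map $h$ of $[0,1)^d$. The curve $\sigma\circ h$ has the same plan as $\sigma$, and it starts from $0$. ∎

**Lemma 3.5.** *Let $\phi=\pm\frac\omega{2d}\sum_i\cos2\pi x_i$, $\mathcal U_0=0$ and $0<|t|<\sqrt{d/(8\omega)}$. For every $\psi\in M$, the action has exactly one minimizer among the curves with $\sigma_t=\psi$.*

**Proof.** We have $\nabla^2\phi\le\Lambda\,Id$ with $\Lambda=2\pi^2\omega/d$. Along any line in $M$ with direction $\eta$, the second derivative of $\hat{\mathcal F}$ is thus at most
$$\frac\Lambda2\iint|\eta(x)-\eta(y)|^2dx\,dy\le\Lambda\|\eta\|^2 .$$
A curve $\eta_s$ with $\eta_t=0$ satisfies $\int_t^0\|\dot\eta_s\|^2ds\ge\frac{\pi^2}{4t^2}\int_t^0\|\eta_s\|^2ds$, and $\pi^2/(4t^2)>\Lambda$ by hypothesis. Hence the action is continuous and uniformly convex on the closed affine subspace $\{\sigma_t=\psi\}$ of $H^1((t,0),M)$. ∎

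**Remark.** The initial measure in lemma 3.3 must depend on the final condition. Indeed, fix $\mu$ and $t$, and take a plan $\Xi$ from $\mu$, with flow $(\mu_s)$, which is optimal on $[t,1]$ for the zero final cost. Let $\mathcal U_0(\nu)$ be the value at $\nu$ of the same problem on $[0,1]$, plus $\mathcal W_2(\nu,\mu_0)$. A plan from $\mu$ which is optimal on $[t,0]$ for $\mathcal U_0$ must end at $\mu_0$, and its concatenation with $\Xi|_{[0,1]}$ is optimal on $[t,1]$. By (1.3) and uniqueness for the Vlasov equation with Lipschitz force [10], this concatenation is $\Xi$. Thus only one optimal flow starts from $\mu$.

## §4. Minima near the uniform distribution

In this section $\phi$ is not monotone and $T=|t|\ge\max(1,\sqrt{d/\omega})$, so that $K=L+1$. We fix $\epsilon=G/8$.

**Definitions.** Let $E_n\subset M$ be the space of $\mathbb R^d$-valued trigonometric polynomials with frequencies $0<|k|\le n$, and let $\Pi_n$ be the orthogonal projection on it. If $f$ is smooth and periodic with $\|\nabla f\|_\infty\le\frac12$, then $\psi_f=id+f$ induces a diffeomorphism of the torus, and $[\psi_f]$ has a smooth positive density. For such $f$ we set
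$$\mathcal D(f)=\{\dot\sigma_t:\sigma\text{ is optimal on }[t,0],\ \sigma_t=\psi_f\}.$$
This set is non-empty by lemmas 1.1 and 1.3.

**Lemma 4.1.** *1) All the sets $\mathcal D(f)$ lie in one compact set $\mathcal C\subset M$, which depends only on $\phi$.*

*2) The map $\mathcal D$ has closed graph over $\{f\in E_n:\|\nabla f\|_\infty\le\frac12\}$.*

*3) If $w\in\mathcal D(f)$ and $e\in\mathbb R^d$ is a unit vector, then $|\langle w,\partial_ef\rangle|\le\sqrt d/(2T)$.*

**Proof.** By lemma 1.3, an element of $\mathcal D(f)$ has the form $\xi\circ\psi_f$, where $\xi$ is defined Lebesgue a.e., $|\xi|\le K\sqrt d/2$, and $\xi+K\,id$ is monotone. By the second fact quoted from [1], these fields $\xi$ are bounded in $BV(\mathbb T^d)$. The maps $\psi_f$ are uniformly bi-Lipschitz, so the functions $\xi\circ\psi_f$ are bounded in $BV\cap L^\infty$. This gives point 1).

Let $f_j\to f$, and let $w_j\in\mathcal D(f_j)$ converge to $w$. The solutions of (1.3) with Cauchy data $(\psi_{f_j},w_j)$ converge in $C^1([t,0],M)$ to the solution with data $(\psi_f,w)$. The limit is optimal because $\mathcal U(t,\cdot)$ is continuous. This gives point 2).

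For point 3), let $f^h=f(\cdot-he)$. Then $[\psi_{f^h}]=\tau_{he}[\psi_f]$ and $f^h-f=-h\,\partial_ef+O(h^2)$. By (2.1) and (1.4),
$$-\frac{\sqrt d\,|h|}{2T}\le\mathcal U(t,[\psi_{f^h}])-\mathcal U(t,[\psi_f])\le h\langle w,\partial_ef\rangle+O(h^2).$$
It suffices to let $h$ tend to zero from both sides. ∎

**Proof of theorem 2. Step 1.** We choose the constants. Let $\bar w$ denote the mean of $w\in M$. Since $\mathcal C$ is compact, there is $n$ such that
$$\|w-\bar w-\Pi_nw\|^2\le\epsilon\qquad\forall w\in\mathcal C.\tag{4.1}$$
We fix a unit vector $e$ with $\langle k,e\rangle\ne0$ for $0<|k|\le n$. Then $J=\partial_e$ is an isomorphism of $E_n$. We set
$$\delta=\frac{\sqrt d}{2\epsilon T},\qquad\mathcal B=\Big\{f\in E_n:\|f\|\le\delta\,\|J^{-1}\|\frac{K\sqrt d}2\Big\}.$$
The radius of $\mathcal B$ is $C/T$, where $C$ depends only on $\phi$.

For $T$ larger than some $T'$ depending only on $\phi$, every $f\in\mathcal B$ satisfies $\|\nabla f\|_\infty\le\frac12$. Since $\hat{\mathcal F}(id)=0$, formula (2.3) and lemma 2.1 allow us to enlarge $T'$ so that
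$$\big|\,\|w\|^2-2G\,\big|\le\epsilon,\qquad|\bar w|^2\le\epsilon\qquad\text{for }f\in\mathcal B,\ w\in\mathcal D(f).\tag{4.2}$$
Together with (4.1), this gives
$$\|\Pi_nw\|^2\ge2G-3\epsilon.\tag{4.3}$$

**Step 2.** We find $f$ for which a convex combination of the vectors $\Pi_nw$ is small. The set-valued map
$$f\mapsto\delta J^{-1}\big(\operatorname{conv}\Pi_n\mathcal D(f)\big)$$
has non-empty convex values. It sends $\mathcal B$ into itself, because $\|w\|\le K\sqrt d/2$. Its graph is compact, by lemma 4.1 and Carathéodory's theorem on convex hulls. By Kakutani's theorem there are $f\in\mathcal B$, finitely many $w_i\in\mathcal D(f)$, and weights $\lambda_i\ge0$ of sum one, such that
$$Jf=\delta p,\qquad p=\sum_i\lambda_i\Pi_nw_i .$$
By point 3) of lemma 4.1,
$$\delta\|p\|^2=\sum_i\lambda_i\langle w_i,Jf\rangle\le\frac{\sqrt d}{2T}=\delta\epsilon .$$

**Step 3.** By the last formula and (4.3),
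$$\sum_{i,j}\lambda_i\lambda_j\|\Pi_nw_i-\Pi_nw_j\|^2=2\sum_i\lambda_i\|\Pi_nw_i\|^2-2\|p\|^2\ge4G-8\epsilon=3G .$$
Hence $\|w_i-w_j\|^2\ge3G$ for some $i$ and $j$. By (4.2), $\|w_i-w_j\|^2\le4(2G+\epsilon)\le9G$. The two corresponding optimal curves have distinct flows by point 2) of lemma 1.3. ∎

## §5. The master equation

It remains to show that a classical solution forces uniqueness. We use the backward characteristics of [5]. Since $\nabla u$ is only continuous, we first work on step functions, where Peano's theorem is available.

**Lemma 5.1.** *Let $u$ be a classical solution on $[t,0]$ with final condition $\mathcal U_0$.*

*1) At most one optimal curve on $[t,0]$ starts from any given $\psi\in M$.*

*2) If $\phi=0$, then $|D\hat{\mathcal U}_0(\chi)|\le\sqrt d/(2|t|)$ a.e., for every $\chi\in M$ which takes finitely many values.*

**Proof.** We set $W(s,\psi)=\nabla u(s,\psi(\cdot),\psi)$. This map is continuous from $[t,0]\times M$ to $M$. Indeed, if $(s_j,\psi_j)\to(s,\psi)$, then $\nabla u(s_j,\cdot,\psi_j)\to\nabla u(s,\cdot,\psi)$ uniformly on the compact torus, and $\psi_j\to\psi$ in measure.

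For $\chi\in M$, let $\Sigma(s,\chi)$ be the solution of (1.3) with position $\chi$ and velocity $-W(0,\chi)$ at time $0$. It exists on $[t,0]$, and it depends continuously on $\chi$ in $C^1([t,0],M)$. We assert that
$$\partial_s\Sigma(s,\chi)=-W(s,\Sigma(s,\chi))\qquad\forall(s,\chi)\in[t,0]\times M.\tag{5.1}$$

**Step 1.** Let $\chi$ take finitely many values. The functions which are constant on its level sets form a finite dimensional space, which $W(s,\cdot)$ maps into itself. By Peano's theorem, this space contains a maximal backward solution of $\dot\sigma_s=-W(s,\sigma_s)$ with $\sigma_0=\chi$.

By (3) and the chain rule, the $C^1$ function $v(s,q)=u(s,q,\sigma_s)$ satisfies $\partial_sv=\frac12|\nabla v|^2+F(q,[\sigma_s])$. Thus, along any $C^1$ path $q$ on the torus,
$$\frac12|\dot q|^2-F(q,[\sigma_s])+\frac d{ds}v(s,q)=\frac12|\dot q+\nabla v(s,q)|^2 .\tag{5.2}$$
The right hand side vanishes on each path $s\mapsto\sigma_s(x)$. These paths therefore minimize $\int(\frac12|\dot q|^2-F)\,ds$ among the paths on the torus with the same endpoints, and they solve $\ddot q=-\nabla F(q,[\sigma_s])$. In other words, $\sigma_s=\Sigma(s,\chi)$. In particular $\sigma$ stays bounded, so it is defined on all of $[t,0]$, and (5.1) holds for this $\chi$. By density and continuity, (5.1) holds for every $\chi\in M$.

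**Step 2.** Let $\sigma$ be optimal, with $\sigma_t=\psi$. Varying its final point and using (4), we get $\dot\sigma_0=-D\hat{\mathcal U}_0(\sigma_0)=-W(0,\sigma_0)$. Hence $\sigma_s=\Sigma(s,\sigma_0)$, and (5.1) gives $\dot\sigma_t=-W(t,\psi)$. The Cauchy data of $\sigma$ at time $t$ are thus determined by $\psi$, which proves point 1).

If $\phi=0$, the paths of step 1 are minimal geodesics of the torus, run at constant speed in time $|t|$. Their velocities are the values of $-D\hat{\mathcal U}_0(\chi)$, which proves point 2). ∎

**End of the proof of theorem 1.** Points 1) and 2) are lemmas 3.3 and 3.4. In both cases two distinct optimal curves start from the same $\psi$; in the first case we use point 2) of lemma 1.3. Point 3) then follows from lemma 5.1. Point 4) follows from lemmas 3.3, 3.4 and 3.5. ∎

**Proof of corollary 3.** If the three functions are constant, $u=U^0+U^1+s\phi$ is a global solution. Conversely, suppose that solutions exist on arbitrarily long intervals. By theorem 1, $\phi$ is constant, and we can take it to be zero. By point 2) of lemma 5.1,
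$$\nabla U^0(\chi(x))+\int\nabla U^1(\chi(x)-\chi(y))\,dy=0$$
for every $\chi$ which takes finitely many values. Since $\nabla U^1(0)=0$, constant functions $\chi$ give $\nabla U^0=0$. Two-valued ones then give $\nabla U^1=0$. This proves point 1).

In point 2), one implication is theorem 1. The other is the convexity argument of Lasry and Lions. If $\phi$ is monotone and $\mathcal U_0=0$, the action is a convex function of the plan, so the average of two optimal plans from $\mu$ is optimal. If $\mu$ is absolutely continuous, lemma 1.3 shows that they have the same field $\xi$. Realizing both flows from the same $\psi$, we conclude by uniqueness for (1.3). ∎

**Remark.** The order $\sqrt{d/\omega}$ is also attained by the lifespan of classical solutions. Let $w$ be the solution on some interval $[-T_0,0]$ which the short time theorem of [12] and [5] provides for $d=1$, $\phi=\cos2\pi x$ and $U^0=U^1=0$. With $a=\omega/(2d)$, the function
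$$u(s,q,\psi)=\sqrt a\sum_iw(\sqrt a\,s,q_i,\psi_i)$$
solves (3) for the kernel $a\sum_i\cos2\pi x_i$, on an interval of length $T_0\sqrt{2d/\omega}$.

**Remark.** The potential (1) is both quadratic in $\mu$ and translation invariant, and point 3) of theorem 1 fails if either property is dropped. To see this we use the usual device of prescribing $\mathcal U_0$ and setting $\hat{\mathcal F}=-\frac12\|D\hat{\mathcal U}_0\|^2$, with $F$ the first variation of $\mathcal F$. Let $w$ be smooth and non-constant, and write $\mu=[\psi]$.

If $w$ is even, $\mathcal U_0=\frac12\int w*\mu\,d\mu$ gives the cubic, translation invariant potential $\mathcal F=-\frac12\int|\nabla w*\mu|^2d\mu$. Here
$$F(q,\mu)=-\frac12|\nabla w*\mu(q)|^2-\int\langle\nabla w*\mu(y),\nabla w(y-q)\rangle\,d\mu(y),$$
and $u=(w*\mu)(q)$ solves (3) and (4) for all times.

If $w>0$, $\mathcal U_0=\frac23(\int w\,d\mu)^{3/2}$ gives the quadratic potential $\mathcal F=-\frac12\int w\,d\mu\int|\nabla w|^2d\mu$. Here
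$$F(q,\mu)=-\frac12|\nabla w(q)|^2\int w\,d\mu-\frac12w(q)\int|\nabla w|^2d\mu,$$
and $u=w(q)(\int w\,d\mu)^{1/2}$ solves (3) and (4) for all times.
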